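\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\textnormal{op}}
\newcommand{\nuc}{\textnormal{nuc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Polar}{Polar}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the Lower Bound for NorMuon}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper revisits the worst-case cost of row normalization in Muon. \citet{Zhang-2026-Row} proved that NorMuon needs $\Omega(m\Delta L\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point of a smooth function of an $m\times n$ matrix, even when its step sizes adapt to past gradients and function values. Their proof simulates the method on prescribed function values and then interpolates those values. We ask: \textit{Can the bound be proved without tracking function values along the trajectory?} We show that it can. Our objective is a linear function plus a penalty determined by the distance to the set of visited positions. Adding the next position to this set changes nothing that the method has already seen, so a single induction replaces simulation and interpolation. The proof uses only elementary calculus and gives the theorem with its original quantifiers and constants. A small adjustment enlarges the constant by a factor of $30$ and covers approximate polar computation.
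\end{abstract}

\section{Introduction}
Optimizers that treat a weight matrix as a matrix, rather than as a list of coordinates, are now widely used to train neural networks. Muon~\citep{Jordan-2024-Muon} moves along the polar factor of the gradient momentum, and NorMuon~\citep{Li-2025-Normuon} also divides each row of this factor by a running estimate of its size. The extra step helps in language model pretraining, but it has a price in the worst case. On functions over $\br^{m\times n}$ with smoothness $L$ and initial gap $\Delta$, Muon reaches accuracy $\epsilon$ in $O(\Delta L\epsilon^{-2})$ iterations~\citep{Shen-2025-Convergence}. The main theorem of \citet{Zhang-2026-Row} says that NorMuon needs $\Omega(m\Delta L\epsilon^{-2})$ iterations under every deterministic step-size rule.

The mechanism that they found is easy to describe. If the gradient is a fixed positive column with one dominant entry, row normalization turns it into the all-ones column, which is nearly orthogonal to it when $m$ is large. Most of the work lies in realizing this gradient by an objective. The objective depends on the step sizes, while the step sizes may depend on the values of the objective. Zhang and Lin break this circle in three stages. They prescribe function values by an integral recursion and run the step-size rule on them. They then build an interpolant from a maximum of clipped tent functions. Finally, they verify that the interpolant takes the prescribed values and that the true run agrees with the simulated one.

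In this paper, we use the fact that the iterates move along a ray and never turn back. We choose a family of objectives in which the value at a point does not depend on the positions visited beyond the current iterate. The method can then be run on an actual objective at every stage, and the function values that it sees play no role in the argument.

\paragraph{Contributions.} Our aim is a simpler proof of a known theorem.
\begin{enumerate}
\item We prove the lower bound of \citet[Theorem~3.1]{Zhang-2026-Row} in full. The proof has no simulated history, no recursion for function values and no interpolation identity. It also needs no clipping and no computation of the angle between the gradient and the update. The hard function is the single formula in Eq.~\eqref{eq:F}, and no outside result is invoked.
\item We show that the same proof raises the constant from $\frac{1}{32}$ to $\frac{15}{16}$ and tolerates polar approximation. To make the resulting $\Theta(m\Delta L\epsilon^{-2})$ characterization self-contained, we also include a condensed proof of the matching upper bound.
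\end{enumerate}

\paragraph{Related works.} The closest work is \citet{Zhang-2026-Row}, whose proof is the only earlier one that we know. We take from it the imbalanced rank-one gradient that stays constant along the run, the quadratic term transverse to the direction of motion, the use of orthogonality to check smoothness, and the charge of $O(\epsilon^2/(mL))$ to each iterate. Other studies of row normalization address different questions, such as neuron death~\citep{Dewulf-2026-Aurora}, the source of NorMuon's adaptivity~\citep{Zhang-2026-DGA} and generalization~\citep{Kim-2026-Geometry}.

Our remaining ingredients come from lower bounds for gradient methods. Revising an objective while preserving all earlier answers is the resisting-oracle principle of \citet{Nemirovski-1983-Problem}. \citet[Theorem~2]{Drori-2020-Complexity} add to a linear function a term that raises its values but has zero gradient at the iterates. Along the ray, our objective has the piecewise quadratic profile used by \citet[Proposition~4]{Abbaszadehpeivasti-2022-Exact} for fixed step sizes and by \citet[Section~2.3]{Chewi-2023-Complexity} for methods that do not see function values. We write this profile as the integral of a distance function, which avoids gluing pieces and makes it clear that the past is preserved. The contribution here is to combine these ideas so that the interpolation step disappears.

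\section{Preliminaries and Technical Background}
We recall the method and the problem class, keeping the notation of \citet{Zhang-2026-Row}.

\subsection{Matrix optimization and NorMuon}
The task is to minimize a differentiable function $F:\br^{m\times n}\to\br$ from a given point $X_0$. We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_\nuc$ for the Frobenius, operator and nuclear norms, and $\|\cdot\|_2$ for the Euclidean norm. The polar factor of a matrix with compact singular value decomposition (SVD) $U\Sigma V^\top$ is $UV^\top$. Algorithm~\ref{alg:normuon} states NorMuon with exact gradients. There, $\Polar_{\ell,\delta}$ approximates the polar factor and equals it when $\ell=\delta=0$. Quotients of the form $0/0$ are read as $0$.

\begin{algorithm}[!ht]
\caption{NorMuon with exact gradients}\label{alg:normuon}
\begin{algorithmic}[1]
\State \textbf{Input:} $X_0\in\br^{m\times n}$, $\ell,\delta,\beta_1,\beta_2\in[0,1)$, $\alpha\geq0$ and step sizes $\eta_t\geq0$. Set $M_0=0$ and $v_0=0$.
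\For{$t=0,1,\ldots$}
\State $M_{t+1}\gets\beta_1M_t+(1-\beta_1)\nabla F(X_t)$.
\State $O_{t+1}\gets\Polar_{\ell,\delta}(M_{t+1}/\|M_{t+1}\|_F)$.
\State $v_{t+1,i}\gets\beta_2v_{t,i}+\frac{1-\beta_2}{n}\|[O_{t+1}]_{i,:}\|_2^2$ for $i=1,\ldots,m$.
\State $[\overline O_{t+1}]_{i,:}\gets[O_{t+1}]_{i,:}/(\sqrt{v_{t+1,i}}+\alpha)$ for $i=1,\ldots,m$.
\State $D_{t+1}\gets0.2\sqrt{mn}\,\overline O_{t+1}/\|\overline O_{t+1}\|_F$.
\State $X_{t+1}\gets X_t-\eta_tD_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{deterministic step-size rule} is any map that assigns a number $\eta_t\geq0$ to each history $\{(X_s,F(X_s),\nabla F(X_s))\}_{s\leq t}$.

\subsection{Assumptions and basic properties}
Let $F^\star=\inf_XF(X)$. Smoothness is measured in the operator norm and its dual.
\begin{assumption}\label{ass:smooth}
All $X,Y\in\br^{m\times n}$ satisfy $\|\nabla F(X)-\nabla F(Y)\|_\nuc\leq L\|X-Y\|_\op$.
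\end{assumption}
The second assumption describes polar approximation and is not needed for the main theorem.
\begin{assumption}\label{ass:polar}
The map $\Polar_{\ell,\delta}$ fixes $0$. It sends each nonzero $Z$ with $\|Z\|_F\leq1$ and compact SVD $U\Sigma V^\top$ to $U\widetilde\Sigma V^\top$, where $\widetilde\Sigma$ is diagonal with entries in $[0,1+\delta]$, and $\widetilde\Sigma_{jj}\geq1-\delta$ if $\Sigma_{jj}\geq\ell$.
\end{assumption}
Let $\one\in\br^m$ be the all-ones vector and $e\in\br^n$ the first standard basis vector. For $w\in\br^m$, we write $\bar w=\frac1m\sum_iw_i$ for the mean of its entries. We will use the elementary facts
\begin{equation}\label{eq:basic}
\|we^\top\|_\nuc=\|w\|_2,\qquad \|w-\bar w\one\|_2^2+m\bar w^2=\|w\|_2^2,\qquad \|Xe\|_2\leq\|X\|_\op.
\end{equation}

\section{Main Results}
We state the results and then describe the idea of the proof. Appendix~\ref{app:proofs} contains the complete arguments.

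\subsection{Deterministic setting}
The main theorem is the following lower bound. One objective serves all momentum parameters.
\begin{theorem}[{\citealp[Theorem~3.1]{Zhang-2026-Row}}]\label{thm:lower}
Fix $m\geq2$, $n\geq1$, $\Delta,L>0$, $0<\epsilon<\frac14\sqrt{\Delta L}$, a starting point $X_0$ and a deterministic step-size rule. Then some $F:\br^{m\times n}\to\br$ satisfies Assumption~\ref{ass:smooth}, has $F(X_0)-F^\star\leq\Delta$, and has the following property. For all $\beta_1,\beta_2\in[0,1)$, the iterates of Algorithm~\ref{alg:normuon} with $\ell=\delta=\alpha=0$ obey
\begin{equation*}
\|\nabla F(X_t)\|_\nuc>\epsilon\quad\textnormal{whenever}\quad 0\leq t\leq T_0:=\left\lfloor\tfrac{m\Delta L}{32\epsilon^2}\right\rfloor.
\end{equation*}
\end{theorem}
Our proof is written for brevity. With slightly more care, it gives the following.
\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:lower} remains true with $T_0$ replaced by $T_1:=\lfloor\frac{15m\Delta L}{16\epsilon^2}\rfloor$, and with any map $\Polar_{\ell,\delta}$ that satisfies Assumption~\ref{ass:polar} in place of the exact polar factor.
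\end{proposition}
For the matching upper bound, let $d=\min\{m,n\}$ and $\kappa=\frac{(1-\delta)(1-d\ell)\sqrt{1-\beta_2}}{(1+\delta)\sqrt m}$.
\begin{theorem}[{\citealp[Theorem~3.2]{Zhang-2026-Row}}]\label{thm:upper}
Let $\Delta,L,\epsilon>0$, let Assumptions~\ref{ass:smooth} and~\ref{ass:polar} hold with $d\ell<1$, and let $F(X_0)-F^\star\leq\Delta$. Run Algorithm~\ref{alg:normuon} with $\beta_1=0$, any $\beta_2\in[0,1)$, any $\alpha\geq0$ and $\eta_t=\frac{\kappa\epsilon}{0.2L\sqrt{mn}}$. Then $\|\nabla F(X_t)\|_\nuc\leq\epsilon$ for some $t<\lceil\frac{2\Delta L}{\kappa^2\epsilon^2}\rceil$.
\end{theorem}
We have $\kappa^{-2}=O(m)$ as long as $\delta$, $\beta_2$ and $d\ell$ stay bounded away from $1$. When $\ell=\delta=\beta_2=0$, we have $\kappa^{-2}=m$, and the bounds in Proposition~\ref{prop:sharp} and Theorem~\ref{thm:upper} differ by a factor of $\frac{32}{15}$, up to rounding.

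\subsection{Proof sketches}
\paragraph{Lower bound.} Let $x$ be the first column of $X_0-X$, and let $h$ be a positive vector with norm above $\epsilon$ whose entries sum to $2\epsilon$. Consider the tilted valley $-\langle h,x\rangle+\frac L2\|x-\bar x\one\|_2^2$. NorMuon walks forward along the ray $x=q\one$ and sees the same gradient forever. The only defect of this function is that it is unbounded below, since it falls at rate $2\epsilon$ in $q$.

To remove the defect, we add $mL\int_0^{\bar x}\dist(z,Q)\,dz$, where $Q$ contains the visited positions $q$. Smoothness permits the coefficient $mL$ because $\|\one\|_2^2=m$, and this is the source of the factor $m$. The new term has zero gradient at the visited positions. It also stops the fall at distance $\frac{2\epsilon}{mL}$ from them, so each position adds $O(\epsilon^2/(mL))$ to the gap. Whenever the method steps forward, we put its new position into $Q$. The objective is unchanged at all earlier positions, so the method cannot notice.

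\paragraph{Upper bound.} We follow the alignment argument of \citet{Zhang-2026-Row}. Rescaling the row weights so that all of them are at least $1$ removes $\alpha$ from the estimates.

\section{Conclusion}
We gave a short proof that row normalization costs a factor of $m$ in the worst case. Since the iterates only move forward, the hard function can be extended one position at a time, and rules that read function values need no separate treatment. Like the original proof, ours uses $\alpha=0$ to keep the iterates on a ray. It does not address stochastic gradients or randomized step sizes.

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $h=\epsilon(1,0,\ldots,0)^\top+\frac\epsilon m\one$ and write $x=(X_0-X)e$. For a nonempty set $Q\subseteq\br$, define
\begin{equation}\label{eq:F}
F_Q(X)=-\langle h,x\rangle+\tfrac L2\|x-\bar x\one\|_2^2+mL\int_0^{\bar x}\dist(z,Q)\,dz.
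\end{equation}
Its gradient is
\begin{equation}\label{eq:grad}
\nabla F_Q(X)=\big(h-L(x-\bar x\one)-L\dist(\bar x,Q)\one\big)e^\top.
\end{equation}
At any point $X_0-q\one e^\top$ with $q\in Q$, this equals $he^\top$, which has nuclear norm $\|h\|_2>\epsilon$.

\paragraph{(i) The iterates.} We construct $0=q_0\leq q_1\leq\cdots$ so that the following holds for each $t$, with $Q_t=(-\infty,0]\cup\{q_0,\ldots,q_t\}$:
\begin{center}
\emph{for all $\beta_1,\beta_2$, the run on $F_{Q_t}$ has $X_s=X_0-q_s\one e^\top$ for every $s\leq t$.}
\end{center}
This is clear for $t=0$. Assume it for $t$, and continue the run on $F_{Q_t}$ for one more step. Every gradient so far equals $he^\top$, so $O_1=\cdots=O_{t+1}=ue^\top$, where $u=h/\|h\|_2$ has positive entries. Hence $v_{t+1,i}=cu_i^2$ with $c>0$ independent of $i$. It follows that $\overline O_{t+1}=c^{-1/2}\one e^\top$ and
\begin{equation*}
X_{t+1}=X_0-q_{t+1}\one e^\top,\qquad\textnormal{where } q_{t+1}:=q_t+0.2\sqrt n\,\eta_t\geq q_t.
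\end{equation*}
The history does not depend on $\beta_1,\beta_2$, so neither do $\eta_t$ and $q_{t+1}$. No $z\leq q_t$ is closer to $q_{t+1}$ than to $q_t$, so $\dist(z,Q_{t+1})=\dist(z,Q_t)$ for all $z\leq q_t$. By Eqs.~\eqref{eq:F} and~\eqref{eq:grad}, the functions $F_{Q_{t+1}}$ and $F_{Q_t}$ have the same values and gradients at $X_0,\ldots,X_t$. The run on $F_{Q_{t+1}}$ therefore produces the same points $X_0,\ldots,X_{t+1}$, which completes the induction.

Take $Q=Q_{T_0}$ and $F=F_Q$. Then $\|\nabla F(X_t)\|_\nuc=\|h\|_2>\epsilon$ for all $t\leq T_0$.

\paragraph{(ii) Smoothness.} Let $w=(X-Y)e$. The vectors $w-\bar w\one$ and $\one$ are orthogonal, and $\dist(\cdot,Q)$ is $1$-Lipschitz. Thus Eqs.~\eqref{eq:grad} and~\eqref{eq:basic} give
\begin{equation*}
\|\nabla F(X)-\nabla F(Y)\|_\nuc^2\leq L^2\big(\|w-\bar w\one\|_2^2+m\bar w^2\big)=L^2\|w\|_2^2\leq L^2\|X-Y\|_\op^2.
\end{equation*}

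\paragraph{(iii) The gap.} Since $F(X_0)=0$ and $\langle h,x\rangle=\epsilon(x_1-\bar x)+2\epsilon\bar x$, we have
\begin{equation}\label{eq:gap}
F(X_0)-F(X)\leq\Big[\epsilon(x_1-\bar x)-\tfrac L2(x_1-\bar x)^2\Big]+\int_0^{\bar x}\big(2\epsilon-mL\dist(z,Q)\big)\,dz.
\end{equation}
The bracket is at most $\frac{\epsilon^2}{2L}$. If $\bar x\leq0$, the integral equals $2\epsilon\bar x\leq0$. If $\bar x>0$, the integrand is at most $2\epsilon$, and it is positive only on the $T_0+1$ intervals $|z-q_t|<\frac{2\epsilon}{mL}$. Using $m\geq2$ and $\epsilon^2<\frac{\Delta L}{16}$, we conclude that
\begin{equation*}
F(X_0)-F^\star\leq\tfrac{\epsilon^2}{2L}+(T_0+1)\tfrac{8\epsilon^2}{mL}\leq\tfrac{\Delta}{32}+\tfrac\Delta4+\tfrac\Delta4<\Delta. \tag*{$\square$}
\end{equation*}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Repeat Appendix~\ref{app:lower} with $Q=Q_{T_1}$ and $h=\epsilon(1,0,\ldots,0)^\top+\frac{\theta\epsilon}{m}\one$, where $\theta>0$. This vector is still positive and has norm above $\epsilon$. In step~(i), the polar map always receives the same matrix $ue^\top$, whose only nonzero singular value is $1\geq\ell$. It therefore always returns the same positive multiple of $ue^\top$, and the update is unchanged. Step~(ii) does not involve $h$.

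In Eq.~\eqref{eq:gap}, the number $2\epsilon$ becomes $g=(1+\theta)\epsilon$. For $z\geq0$, the integrand is at most $\sum_{t=0}^{T_1}\max\{g-mL|z-q_t|,0\}$, and each summand has integral $\frac{g^2}{mL}$ over $\br$. Hence
\begin{equation*}
F(X_0)-F^\star\leq\tfrac{\epsilon^2}{2L}+(1+\theta)^2(T_1+1)\tfrac{\epsilon^2}{mL}.
\end{equation*}
At $\theta=0$, the right-hand side is at most $\frac{\epsilon^2}{L}+\frac{15\Delta}{16}<\Delta$. It is therefore below $\Delta$ for all sufficiently small $\theta>0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Suppose that $\|\nabla F(X_t)\|_\nuc>\epsilon$. We drop the time index $t+1$, so that $M=\nabla F(X_t)$. Let $a=\frac{1+\delta}{\sqrt n}$. Every row of every output of the polar map has norm at most $1+\delta$, which gives $\frac{1-\beta_2}{n}\|O_{i,:}\|_2^2\leq v_i\leq a^2$. Define a diagonal matrix $W$ by $W_{ii}=1$ if $O_{i,:}=0$, and otherwise by
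\begin{equation*}
W_{ii}=\tfrac{a+\alpha}{\sqrt{v_i}+\alpha}\in\Big[1,\tfrac{a}{\sqrt{v_i}}\Big].
\end{equation*}
Then $WO=(a+\alpha)\overline O$, and each row of $WO$ has norm at most $\frac{1+\delta}{\sqrt{1-\beta_2}}$. Thus $\|WO\|_F\leq\frac{(1+\delta)\sqrt m}{\sqrt{1-\beta_2}}$.

Let $M=U\Sigma V^\top$ be a compact SVD and write $O=U\widetilde\Sigma V^\top$. The matrix $MO^\top=U\Sigma\widetilde\Sigma U^\top$ has a nonnegative diagonal, and $W_{ii}\geq1$. Together with Assumption~\ref{ass:polar}, this yields
\begin{equation*}
\langle M,WO\rangle\geq\langle M,O\rangle=\sum_j\Sigma_{jj}\widetilde\Sigma_{jj}\geq(1-\delta)\sum_j\big(\Sigma_{jj}-\ell\|M\|_F\big)\geq(1-\delta)(1-d\ell)\|M\|_\nuc>0.
\end{equation*}
The step $S=X_t-X_{t+1}=\frac{\kappa\epsilon}{L}\frac{WO}{\|WO\|_F}$ therefore satisfies $\langle M,S\rangle\geq\frac{\kappa^2\epsilon}{L}\|M\|_\nuc>\frac{\kappa^2\epsilon^2}{L}$ and $\|S\|_\op\leq\frac{\kappa\epsilon}{L}$. Integrating Assumption~\ref{ass:smooth} along the step gives
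\begin{equation*}
F(X_t)-F(X_{t+1})\geq\langle M,S\rangle-\tfrac L2\|S\|_\op^2>\tfrac{\kappa^2\epsilon^2}{2L}.
\end{equation*}
Since $F(X_0)-F^\star\leq\Delta$, this cannot hold for every $t<\lceil\frac{2\Delta L}{\kappa^2\epsilon^2}\rceil$. \hfill$\square$

\end{document}
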